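\documentclass[letterpaper,twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\poly}{poly}
\newcommand{\xs}{\mathbf{x}}
\newcommand{\Xs}{\mathbf{X}}
\newcommand{\ys}{\mathbf{y}}
\newcommand{\Ys}{\mathbf{Y}}
\newcommand{\zs}{\mathbf{z}}
\newcommand{\Zs}{\mathbf{Z}}
\newcommand{\es}{\mathbf{e}}
\newcommand{\us}{\mathbf{u}}
\newcommand{\qs}{\mathbf{q}}
\newcommand{\Qs}{\mathbf{Q}}
\newcommand{\Bs}{\mathbf{B}}
\newcommand{\smokes}{\mathtt{Smokes}}
\newcommand{\cancer}{\mathtt{Cancer}}
\newcommand{\xl}{\mathsf{x}}
\newcommand{\yl}{\mathsf{y}}
\newcommand{\st}{{*}}

\title{Tractability through Sorting:\\ A Short Proof for Exchangeable Decompositions}
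\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetry can make probabilistic inference easy even when all variables depend on one another. Niepert and Van den Broeck made this precise: if the probabilities of full states can be computed in polynomial time, and the variables split into exchangeable blocks of bounded size, then marginal and MPE inference take polynomial time for arbitrary evidence. Their proof counts the states of each orbit that agree with the evidence. We give a short proof in which these counts never arise. Up to the order of the blocks there are only polynomially many queries, and the answer to each incomplete query is the sum, or the maximum, of the answers to two queries with one unknown fewer. One recurrence therefore tabulates the answers to all queries.
\end{abstract}

\section{Introduction}

Exact inference asks for a sum or a maximum over exponentially many states, and efficient algorithms rely on structure in the distribution. For graphical models, that structure is usually conditional independence. Lifted inference~\citep{poole2003} draws on symmetry as well, and can handle models whose graphs are complete.

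\citet{niepert2014} isolated a form of symmetry that suffices for tractability, whatever the representation of the model. Arrange the variables in rows of bounded length, and suppose that reordering the rows of a state never changes its probability. Their main result, Theorem~4 of their paper, says that a polynomial-time algorithm for the probability of a full state then yields polynomial-time algorithms for marginals and for most probable explanations (MPE).

The difficulty is the evidence, which treats different rows differently. The original proof groups the states into orbits of equal probability and asks, for each orbit, how many of its states agree with the evidence and how to find one. It answers by classifying completions of the evidence with integer matrices that have prescribed row sums, column sums and zero entries. Four claims then show that these matrices partition the completions and that each class can be counted.

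The present paper applies the symmetry to the \emph{queries}. A permutation of the rows need not preserve the evidence, but it always carries it to another query with the same answer. Only sorted queries matter, and there are few enough of them to answer them all. The proof uses the sum rule and a bound on the number of sorted lists. It is the same for marginal and MPE inference, and it relies on no earlier result. We also show that a single query can be answered with a number of operations proportional to the number of orbits it meets, up to a polynomial factor that is independent of the row length. Finally, we recover the applications to marginal exchangeability and Markov logic.

\section{A Case Study: Markov Logic}

As in the original paper, Markov logic supplies the examples. The main proof does not depend on this section.

\subsection{Markov Logic Networks}

A \emph{Markov logic network} (MLN) is a finite list of weighted first-order formulas~\citep{richardson2006}. Our formulas have no quantifiers, function symbols or constants, and our predicates have one or two arguments. An example is
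\begin{align}
\ln 2 \quad & \smokes(\xl) \land \smokes(\yl) \label{f:pairs}\\
\ln 2 \quad & \smokes(\xl) \Rightarrow \cancer(\xl). \label{f:cancer}
\end{align}
Over a finite domain of constants, each ground atom is a binary random variable. The weight $W(\xs)$ of a state $\xs$ has a factor $\exp(\lambda)$ for each satisfied grounding of a formula of weight $\lambda$, and $\Pr(\xs)$ is proportional to $W(\xs)$. We take the numbers $\exp(\lambda)$ to be rational, so that for a fixed MLN we can compute $W(\xs)$ exactly in polynomial time. Renaming the constants permutes the groundings of each formula and hence preserves $W$~\citep{bui2013}.

\subsection{Lifted Inference with Evidence}

Inference in a fixed MLN is called \emph{domain-lifted} when its running time is polynomial in the number of constants~\citep{vdb2011}. Formulas with at most two logical variables admit such inference. This remains true under evidence on unary atoms, whereas unrestricted evidence on binary atoms makes the problem \#P-hard~\citep{vdbdavis2012}.

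\section{Exchangeable Decompositions}

We first fix notation, then prove the theorem, and then apply it to MLNs. Throughout, $\Xs$ is a set of $n$ binary random variables. Larger domains are treated after the proof.

\subsection{Decompositions and Queries}

A \emph{decomposition} is a partition of $\Xs$ into ordered blocks $\Xs_1,\dots,\Xs_k$, and its \emph{width} $w$ is the size of the largest block. We write a state as a list $\xs=(\xs_1,\dots,\xs_k)$ of \emph{rows}, one for each block.

\begin{definition}[Exchangeable Decomposition]
A decomposition is \emph{exchangeable} if its blocks have equal size and
\[
\Pr(\xs_1,\dots,\xs_k)=\Pr(\xs_{\pi(1)},\dots,\xs_{\pi(k)})
\]
for every state $\xs$ and every permutation $\pi$.
\end{definition}

Evidence is written in the same format, with a star for each unobserved variable.

\begin{definition}[Query]
A \emph{query} is a list $\es=(\es_1,\dots,\es_k)$ of rows from $\{0,1,\st\}^w$. A state $\xs$ is a \emph{completion} of $\es$, written $\xs\sim\es$, if it results from replacing each star by $0$ or $1$.
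\end{definition}

\noindent Given any query $\es$,
\begin{itemize}
\item[--] \emph{marginal inference} computes $\Pr(\es)=\sum_{\xs\sim\es}\Pr(\xs)$, and
\item[--] \emph{MPE inference} finds a completion of $\es$ of largest probability.
\end{itemize}
We write $\sort(\es)$ for $\es$ with its rows in lexicographic order. If $\es$ has a star, then $\es^0$ and $\es^1$ denote $\es$ with its first star replaced by $0$ and by $1$.

\subsection{Tractability through Sorting}

\begin{theorem}[\citealp{niepert2014}]
\label{thm:main}
Let an exchangeable decomposition of bounded width be given, together with an algorithm that computes the probability of any state in time polynomial in $n$. Then marginal and MPE inference take time polynomial in $n$.
\end{theorem}

\begin{proof}
Let $\oplus$ be either $+$ or $\max$, and put
\[
F(\es)=\bigoplus_{\xs\sim\es}\Pr(\xs).
\]
Permuting the rows of $\es$ permutes the rows of its completions in the same way, so $F(\es)=F(\sort(\es))$ by exchangeability. If $\es$ has no star, the given algorithm computes $F(\es)$. Otherwise, each completion of $\es$ completes exactly one of $\es^0$ and $\es^1$, so
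\begin{equation}
\label{eq:rec}
F(\es)=F(\sort(\es^0))\oplus F(\sort(\es^1)).
\end{equation}

A sorted query is determined by how often each of the $3^w$ possible rows occurs in it. Running through these multiplicities lists all sorted queries, of which there are at most $(k+1)^{3^w}$. Tabulate $F$ on this list by~\eqref{eq:rec}, in order of increasing number of stars. For bounded $w$, this takes polynomial time.

With $\oplus=+$, the entry for $\sort(\es)$ is $\Pr(\es)$. With $\oplus=\max$, replace $\es$ by whichever of $\es^0,\es^1$ has the larger value of $F$, breaking ties arbitrarily, and repeat until no star is left. No step changes $F$, so the result is a most probable completion.
\end{proof}

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|llll}
stars & \multicolumn{4}{c}{sorted query: value}\\
\hline
0 & $000$: 1 & $001$: 2 & $011$: 16 & $111$: 512\\
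1 & $00\st$: 3 & $01\st$: 18 & $11\st$: 528 & \\
2 & $0\st\st$: 21 & $1\st\st$: 546 & & \\
3 & $\st\st\st$: 567 & & &
\end{tabular}
\caption{\label{fig:table} The whole table for the unnormalized weights of Formula~\ref{f:pairs} on three people ($k=3$, $w=1$, $\oplus=+$). Each entry with a star is the sum of two entries in the line above. The probability that a given person smokes is $546/567$.}
\end{figure}

Figure~\ref{fig:table} shows a small table. The table does not depend on the evidence. Once it is built, each marginal costs one sort and one lookup. The following remarks spell out the scope of the proof.

\paragraph{Exact arithmetic.}
The time bound also holds for bit operations. The table is built from polynomially many values $\Pr(\xs)$, each a rational of polynomial length. The product $D$ of their denominators has polynomial length, and every entry is $a/D$ for an integer $0\le a\le D$.

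\paragraph{Unnormalized weights.}
We may replace $\Pr$ by any nonnegative function $W$ that is computable in polynomial time and invariant under row permutations. Entries are at most $2^n\max_\xs W(\xs)$, so their lengths remain polynomial. The normalizing constant is the entry of the all-star query for $\oplus=+$.

\paragraph{Larger domains.}
If each variable has at most $q$ values, then~\eqref{eq:rec} has one term for each value of the starred variable, and there are at most $(k+1)^{(q+1)^w}$ sorted queries. The theorem thus holds for every fixed $q$.

\subsection{Answering a Single Query}

Theorem~\ref{thm:main} is now proved. If only one query is of interest, we can do better by filling the table on demand. Let $N(\es)$ be the number of distinct lists $\sort(\xs)$ with $\xs\sim\es$, that is, the number of orbits that $\es$ meets. The multiplicities of the $2^w$ star-free rows sum to $k$, so $N(\es)\le(k+1)^{2^w-1}$.

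\begin{theorem}
\label{thm:single}
Given an exchangeable decomposition of any width, marginal and MPE inference for $\es$ can be done with at most $N(\es)$ evaluations of $\Pr$ on states and $N(\es)\cdot\poly(n)$ further operations. Here an addition or comparison counts as one operation, and the polynomial does not depend on $w$.
\end{theorem}

\noindent The proof is in the appendix. For comparison, the original argument searches through on the order of $k^{6^w}$ candidate matrices.

\subsection{Markov Logic Case Study}

Take Formulas~\ref{f:pairs} and~\ref{f:cancer} on three people, and give person $a$ the block $(\smokes(a),\cancer(a))$. Suppose that the second person smokes and the third has cancer. The query is $(\st\st,\,1\st,\,\st1)$. Its rows are all different, so no nontrivial renaming preserves it. Yet filling in its first three stars leads, among other queries, to
\[
(10,\,11,\,\st1)\quad\text{and}\quad(11,\,10,\,\st1).
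\]
These two share a table entry, whose value for $\oplus=+$ is $2^6+2^{11}$.

The same choice of blocks works for every \emph{monadic} MLN, meaning one whose predicates are all unary. This gives Corollary~6 of the original paper.

\begin{corollary}
Every monadic MLN admits domain-lifted marginal and MPE inference.
\end{corollary}

\begin{proof}
For each constant, form the block of its atoms, listing the predicates in a fixed order. The width is the number of predicates. Permuting the rows amounts to renaming the constants and preserves $W$, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Marginal and Conditional Exchangeability}

Sometimes only a subset $\Ys$ of the variables falls into exchangeable blocks, and the rest, $\Zs=\Xs\setminus\Ys$, must be summed out. Theorems~7 and~8 of \citet{niepert2014} cover this case. Their reductions combine directly with the proof above.

\subsection{Summing Out Variables}

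\begin{corollary}
\label{cor:marginal}
Let a decomposition of $\Ys$ of bounded width be given that is exchangeable for the marginal distribution $\Pr(\Ys)$. If each $\Pr(\ys)$ is computable in time polynomial in $n$, then marginal and MPE inference in $\Pr(\Ys)$ take time polynomial in $n$.

The condition on $\Pr(\ys)$ holds if $\Pr(\xs)$ is computable in polynomial time and, for each $\ys$, we can find in polynomial time a bounded-width decomposition of $\Zs$ that either
\begin{itemize}
\item[(a)] is exchangeable for the weight $\zs\mapsto\Pr(\ys,\zs)$, or
\item[(b)] comes with tables $Q_j$ such that $\Pr(\ys,\zs)=\prod_j Q_j(\zs_j)$.
\end{itemize}
\end{corollary}

\begin{proof}
For the first claim, build the table of Theorem~\ref{thm:main} for $\Pr(\Ys)$. In case (a), $\Pr(\ys)$ is the all-star entry of the table for $\zs\mapsto\Pr(\ys,\zs)$. In case (b), it is $\prod_j\sum_{\zs_j}Q_j(\zs_j)$.
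\end{proof}

\subsection{Markov Logic Case Study}

Call a ground atom \emph{local} if it mentions just one constant, possibly twice. Suppose that each formula has at most two logical variables. Fixing the local atoms then leaves one independent factor for each pair of constants. This yields Theorem~10 of the original paper, whose derivation we include in the appendix.

\begin{corollary}
\label{cor:two}
Fix an MLN with at most two logical variables per formula, and let $\Bs$ be a set of boundedly many nonlocal atoms. Marginal and MPE inference in the joint distribution of $\Bs$ and the local atoms are domain-lifted.
\end{corollary}

\section{Discussion and Conclusion}

The original proof reduces inference to two problems about the states of an orbit that agree with the evidence: counting them and constructing one. Later work on exchangeable models takes the solvability of these problems as its criterion for tractability~\citep{niepertdomingos2014,ludtke2021}. \citet{holtzen2019} extend the scheme to other groups, for evidence that is invariant under the group. They generate canonical forms of full states and obtain orbit sizes from stabilizers. Our proof takes canonical forms of \emph{partial} states. Because the recurrence stays within the set of queries, every table entry is an instance of the problem we set out to solve, and neither auxiliary problem appears.

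The ingredients are familiar. For width one, Figure~\ref{fig:table} is the classical difference table used in proofs of de Finetti's theorem~\citep[Chapter~VII]{feller1971}. Conditioning with a cache is the basis of recursive conditioning~\citep{darwiche2001}, and sharing cache entries between symmetric subproblems is the idea of symmetric component caching~\citep{kitching2007,vanbremen2021}. The joint treatment of sums and maxima is standard~\citep{aji2000}. Symmetric functions have long been known to have few distinct subfunctions and hence small decision diagrams~\citep{bryant1986,butler1997}. The procedure behind Theorem~\ref{thm:single} in effect explores such a diagram. Our contribution is the observation that tabulating all sorted queries proves Theorem~\ref{thm:main} outright, without an intermediate representation. We are not aware of an earlier proof of the theorem in this form.

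\subsubsection*{Lifted Inference and Counting}

The closest results in lifted inference concern unary evidence. \citet{bui2012} allow distinct soft evidence on every grounding of one unary predicate, and already exploit the symmetry that the model has before the evidence arrives. \citet{vdbdavis2012} and \citet{wang2024} group constants by their evidence, as sorting does here, and pass the resulting problem to a first-order model counter. Dynamic programs over vectors of counts appear in algorithms for two-variable logic~\citep{toth2023,kula2025}.

These techniques suggest another way to shorten the original proof. The number of completions of $\es$ in an orbit is a coefficient of $\prod_{i=1}^k\sum_{b\sim\es_i}z_b$, where there is one indeterminate $z_b$ for each star-free row $b$. This replaces the matrices, but the rest of the argument remains. One still decomposes the answer over orbits, expands the product for the given evidence, and traces back through the expansion to find a completion in the best orbit. Recurrence~\eqref{eq:rec} operates on the answers themselves, so it needs neither the decomposition nor the coefficients.

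\appendix

\section{Proof of Theorem~\ref{thm:single}}

\begin{proof}
To compute $F(\us)$, look up the key $\sort(\us)$ in a cache. If the key is absent, evaluate $\Pr(\us)$ when $\us$ has no star, and otherwise compute $F(\us^0)\oplus F(\us^1)$ recursively. Store the result under that key. Only the keys are sorted; the arguments of the calls keep their row order. The procedure is correct by the proof of Theorem~\ref{thm:main}. No key is computed twice, because recursive calls have fewer stars than their caller.

Start from $\es$. A call at depth $d$ has as its argument $\es$ with the first $d$ stars filled in. In particular, star-free arguments are completions of $\es$, so $\Pr$ is evaluated at most $N(\es)$ times.

Fix a depth $d\ge1$, and let $r$ be the row containing the $d$th star of $\es$. Let $\us$ be an argument at this depth, and let $\xs$ be its completion by zeros. We claim that $\sort(\xs)$ and the row $\xs_r$ together determine $\sort(\us)$.
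\begin{itemize}
\item[--] The rows of $\us$ after $r$ are those of $\es$, so they and $\xs_{r+1},\dots,\xs_k$ are known.
\item[--] The row $\us_r$ is $\xs_r$ with stars restored at positions that depend only on $\es$ and $d$.
\item[--] The rows of $\us$ before $r$ have no stars. Up to order, they are what remains of $\sort(\xs)$ after removing $\xs_r,\dots,\xs_k$.
\end{itemize}
There are at most $N(\es)$ choices for $\sort(\xs)$, and then at most $k$ for $\xs_r$. Summing over $d\le n$ gives at most $1+nkN(\es)$ keys. Each causes at most two calls, and each call costs $\poly(n)$ operations if the cache is a trie.

The descent to a most probable completion runs the procedure at most $2n$ more times, on queries whose completions are among those of $\es$. If the cache is kept between runs, the total number of evaluations of $\Pr$ is still at most $N(\es)$.
\end{proof}

\section{Proof of Corollary~\ref{cor:two}}

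\begin{proof}
We adapt the reduction of \citet{niepert2014}. Let $K$ be the set of constants occurring in $\Bs$. Let $\Qs$ consist of $\Bs$ and the local atoms of the constants in $K$, so that $\Qs$ has bounded size. For each constant outside $K$, form a block from its local atoms, listing the predicates in a fixed order. Let $\Ys$ be the union of these blocks, and let $\Zs$ contain all remaining atoms. For each state $\qs$ of $\Qs$, put
\[
W_\qs(\ys)=\sum_{\zs}W(\qs,\ys,\zs).
\]

Group the atoms of $\Zs$ by the unordered pair of constants they mention. Each group has bounded size. A ground formula mentions at most two constants and so meets at most one group. For fixed $\qs$ and $\ys$, the weight is therefore a constant times a product of explicit factors, one per group. Summing each factor separately computes $W_\qs(\ys)$ in polynomial time.

A permutation of the constants outside $K$ fixes each atom of $\Qs$, permutes the blocks of $\Ys$, maps $\Zs$ onto itself, and preserves $W$. Hence $W_\qs$ is invariant under row permutations, and Theorem~\ref{thm:main} applies to it. Apply it for each of the boundedly many $\qs$ that agree with the evidence. For MPE inference, take the best result. For marginal inference, add the results and divide by the same sum computed without evidence.
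\end{proof}

\end{document}
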